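# THE LONG-HORIZON VALUE AND THE OPTIMAL GROWTH OF A PORTFOLIO WITH FIXED AND PROPORTIONAL TRANSACTION COSTS

Claude

*Autonomous unpublished manuscript*

**Abstract**

An investor with logarithmic utility holds $d+1$ assets, cannot borrow or sell short, and pays proportional costs and a fixed positive fraction of wealth at each trade. The log-prices form an arbitrary square-integrable Lévy process. We prove that the optimal expected utility at horizon $T$ equals $\rho T+U(x)+o(1)$, uniformly in the initial position $x$. The pair $(U,\rho)$ solves the ergodic quasivariational inequality (QVI) and yields a stationary strategy that is growth optimal in the mean and almost surely. For the Black–Scholes model, Tamura solved the QVI assuming that the assets have distinct growth rates and that trading beats buy-and-hold. We need neither hypothesis. We show that the second one holds exactly when the fixed fee is below a threshold, and we determine when this threshold is zero or infinite. An example with jumps shows that the QVI can have solutions whose difference is not constant.

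*Keywords:* Growth optimal portfolio; transaction cost; quasivariational inequality; impulsive control; Lévy process; large-time behavior

2020 Mathematics Subject Classification: Primary 91G10; Secondary 93E20, 49N25, 60G51

## 1. Introduction

In the frictionless model of Merton [14], a logarithmic investor keeps constant proportions in the assets and therefore trades at every instant. The growth rate under proportional costs was analyzed by Taksar *et al.* [20] for one stock and by Akian *et al.* [1] for several. Morton and Pliska [15] charged a fixed fraction of wealth per trade, which leads to impulsive control; see also Nagai [16]. With both kinds of cost and one stock, the problem was solved by Irle and Sass [9] and by Tamura [21]. For several stocks, Bielecki and Pliska [3] derived an optimal strategy from a solution of the QVI whose existence they assumed.

The closest earlier work is Tamura [22]. For the nondegenerate multidimensional Black–Scholes model, Theorems 4.2 and 5.1 of [22] give a weak solution of the ergodic QVI and an optimal strategy. Write $\beta_0,\dots,\beta_d$ for the growth rates of the individual assets and $\rho$ for the optimal growth rate. Those theorems have two hypotheses:

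(H1) $\beta_0,\dots,\beta_d$ are pairwise distinct;

(H2) $\rho>\max_i\beta_i$.

Hypothesis (H1) excludes every market with two identically distributed stocks, and (H2) refers to the unknown $\rho$. When (H2) fails, [22] shows that buy-and-hold is optimal but does not solve the QVI. The solution in [22] is a subsequential limit of discounted values, and the strategy uses approximate maximizers whose accuracy changes from trade to trade.

Later work has gone in other directions. Duncan *et al.* [8] impose a diversification constraint. The general theory of average-cost impulsive control in Palczewski and Stettner [18] and Stettner [19] assumes that the uncontrolled process is ergodic, whereas here every vertex of the simplex of proportions is absorbing. Jelito and Stettner [11] solve an ergodic Bellman equation for Lévy log-prices, with purely proportional costs and exogenous trading times. Their problem is concave in the holdings, a property that the fixed fee destroys. For two stocks and purely proportional costs, long finite horizons are compared with the stationary problem in [23].

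In this paper the log-prices are any square-integrable Lévy process, possibly degenerate. As in [22], holdings are nonnegative and the fixed fee is a positive fraction of wealth. We obtain three results.

The first and main one identifies the constant term of the optimal utility. If $|X_T|$ denotes the wealth at time $T$ and $x$ the initial position, then
$$\sup \mathrm E[\log|X_T|]=\rho T+U(x)+o(1)\qquad(T\to\infty),\tag{1.1}$$
uniformly in $x$, and $(U,\rho)$ solves the ergodic QVI (Theorems 4.1 and 4.2). Neither (H1) nor (H2) is assumed, and no subsequence is taken. In the model of [22] the solution belongs to $W^{2,\infty}(\mathbb R^d)$ and satisfies the QVI almost everywhere.

The second result is that $U$ defines a stationary strategy which is growth optimal both in the mean and almost surely. At every horizon its expected utility is within a constant of the optimum, and the constant depends only on the cost rates (Theorem 5.1).

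The third result describes (H2). It holds if and only if the fee is below a threshold, and we give explicit criteria for the threshold to be zero or infinite (Theorem 3.1). In the model of [22], the threshold is infinite exactly when the largest $\beta_i$ is attained at least twice. Thus (H1) excludes all the markets in which trading pays for every fee.

The limit (1.1) cannot be deduced from uniqueness for the QVI, since uniqueness fails in this generality (Example 4.1). We do not decide whether uniqueness holds in the nondegenerate Black–Scholes model, and we give no rate in (1.1).

The proof is arranged as follows. In Section 2 we describe each trade by a nonnegative matrix. Once these matrices are fixed, log-wealth is a convex function of the log-returns. In Section 3 we study the finite-horizon problem through an envelope semigroup in the manner of Nisio [17], and we find the threshold.

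In Section 4 we run a strategy designed for horizon $T$ in a slightly faster and a slightly slower market. By convexity the first-order effects cancel, so the value is asymptotically convex in $T$, and (1.1) follows. Small time changes are a known tool for the large-time behavior of first-order Hamilton–Jacobi equations [2], [6], and we borrow that idea. We also use the classical fact that convexity and a one-sided elliptic inequality bound second derivatives. See [5] for a recent use of this fact in singular control, and [7], [10] for regularity in other impulsive control problems. Section 5 constructs the optimal strategy.

## 2. Formulation of the problem

The assets are indexed by $0,\dots,d$. A position is a vector $x\in\mathbb X:=[0,\infty)^{d+1}\setminus\{0\}$ of amounts of money. We write
$$|x|=\sum_i x_i,\qquad \ell(x)=\log|x|,\qquad \Delta=\{x\in\mathbb X:|x|=1\}.$$
Products, exponentials and inequalities of vectors are componentwise, and $\|\cdot\|$ is the Euclidean norm. The price of asset $i$ is proportional to $\exp Z^i_t$.

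**Assumption 2.1.** *The process $Z=(Z^0,\dots,Z^d)$ is a Lévy process with respect to a filtration $(\mathcal F_t)$ satisfying the usual conditions, $Z_0=0$, and $\mathrm E\|Z_1\|^2<\infty$.*

This assumption is in force throughout. Put
$$\beta=\mathrm E Z_1,\qquad \bar\beta=\max_i\beta_i,\qquad \underline\beta=\min_i\beta_i,\qquad s^2=\mathrm E\|Z_1-\beta\|^2 .$$
With Gaussian covariance $a$ and Lévy measure $\nu$, the generator of $Z$ is
$$\mathcal L\varphi=\beta\cdot\nabla\varphi+\tfrac12\operatorname{tr}(a\nabla^2\varphi)+\int\big(\varphi(\cdot+z)-\varphi-z\cdot\nabla\varphi\big)\,\nu(dz).\tag{2.1}$$
By the *Black–Scholes model* we mean the market of [22]:
$$Z^0_t=rt,\qquad Z^i_t=\big(b^i-\tfrac12\|\sigma^i\|^2\big)t+\sigma^i\cdot W_t\quad(1\le i\le d),\tag{2.2}$$
where the $\sigma^i$ are the rows of an invertible matrix $\sigma$. We set $\sigma^0=0$.

### 2.1. Transaction costs

Following Kabanov [12], we describe proportional costs by exchange rates. One unit of money taken out of asset $j$ buys $q_{ij}$ units of money in asset $i$, where
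$$0<q_{ij}\le1,\qquad q_{ii}=1,\qquad q_{ij}q_{jk}\le q_{ik}.\tag{2.3}$$
Let $\mathcal A$ be the set of matrices $A=(q_{ij}p_{ij})$ with $p_{ij}\ge0$ and $\sum_ip_{ij}=1$ for every $j$. Here $p_{ij}$ is the fraction of holding $j$ that is moved to asset $i$. The set $\mathcal A$ is compact and convex, and it contains the identity $\mathrm{Id}$.

The fixed fee is a fraction $c_0\in(0,1)$ of wealth. We put
$$\kappa=-\log(1-c_0),\qquad \Lambda=-\log\min_{i,j}q_{ij},\qquad K=\kappa+\Lambda .$$

**Definition 2.1.** A *strategy* consists of stopping times $0\le\tau_1\le\tau_2\le\dots\le\infty$ with $\tau_n\to\infty$ almost surely (a.s.), and $\mathcal F_{\tau_n}$-measurable matrices $A_n\in\mathcal A$. The $n$th trade changes the current position $x$ to $e^{-\kappa}A_nx$. Between trades the position is multiplied by the exponential of the increment of $Z$. We denote by $X_t$ the position after all trades at time $t$, and by $N_t$ the number of trades in $[0,t]$.

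**Lemma 2.1.** *Let $x,x'\in\mathbb X$.*

(a) *$e^{-\Lambda}|x|\le|Ax|\le|x|$ for all $A\in\mathcal A$.*

(b) *For $A,A'\in\mathcal A$ there is $A''\in\mathcal A$ with $A'A\le A''$ entrywise.*

(c) *There is $A\in\mathcal A$ with $Ax\ge e^{-\Lambda}|x|\,x'/|x'|$.*

*Proof.* Part (a) is clear. For (b), take $p''=p'p$ and use (2.3). For (c), take $p_{ij}=x'_i/|x'|$. ∎

### 2.2. Equivalence with monetary strategies

In [22], purchases and sales of asset $i$ are charged at rates $\lambda_i,\mu_i\in[0,1)$. Put $\lambda_0=\mu_0=0$ and $\phi_i(t)=(1+\lambda_i)t^+-(1-\mu_i)t^-$. Before the fixed fee is deducted, a trade of [22] leads from $x$ to a position $x'\ge0$ with
$$\sum_i\phi_i(x'_i-x_i)=0.\tag{2.4}$$
We call this a *net trade*. The corresponding exchange rates are $q_{ij}=(1-\mu_j)/(1+\lambda_i)$ for $i\ne j$, and they satisfy (2.3).

Every net trade has the form $x'=Ax$: divide the proceeds of each sale among the purchases in proportion to their costs. Conversely, if $x'=Ax$, then the left-hand side of (2.4) is nonpositive, because each $\phi_i$ is subadditive. Adding the surplus to asset $0$ gives a net trade that dominates $Ax$.

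Domination is preserved by nonnegative matrices, and simultaneous trades can be merged by Lemma 2.1(b). The two formulations therefore have the same optimal values. Trading times that accumulate give utility $-\infty$ by [22, Lemma 5.1], so nothing is lost by excluding them.

### 2.3. The growth of the portfolio

The growth rate of a strategy is
$$J=\liminf_{T\to\infty}\frac1T\mathrm E[\ell(X_T)].$$
The function $z\mapsto\ell(xe^z)$ has its gradient in $\Delta$ and its Hessian between $0$ and $\mathrm{Id}$. Let $g(x)$ be the result of applying $\mathcal L$ to this function at $z=0$. Then $\underline\beta\le g\le\bar\beta+s^2/2$. Itô's formula and Lemma 2.1(a) give
$$\ell(X_t)=\ell(x)+\int_0^tg(X_u)\,du+m_t-\sum_{n\le N_t}c_n,\qquad \kappa\le c_n\le K,\tag{2.5}$$
where $m$ is a martingale with $m_0=0$ and $\mathrm E m_t^2\le s^2t$. In particular, $\mathrm E[\ell(X_T)]=-\infty$ unless $\mathrm EN_T<\infty$.

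## 3. The finite-horizon problem

Let $\mathcal U$ be the class of lower semicontinuous, nondecreasing functions $U:\mathbb X\to\mathbb R$ such that $U(cx)=U(x)+\log c$ for $c>0$ and $U-\ell$ is bounded. Monotonicity and homogeneity give $|U(xe^z)-U(x)|\le\|z\|$. Comparing $U(xe^{Z_t})$ with the constant $U(xe^{\beta t})$, we get
$$\operatorname{Var}U(xe^{Z_t})\le s^2t.\tag{3.1}$$
Define
$$P_tU(x)=\mathrm E[U(xe^{Z_t})],\qquad \mathcal MU(x)=\sup_{A\in\mathcal A}U(Ax)-\kappa,\qquad GU=\max\{U,\mathcal MU\}.$$
These operators preserve $\mathcal U$, continuity and order, and they commute with the addition of constants. Lemma 2.1(b) gives
$$\mathcal M^2U\le\mathcal MU-\kappa,\qquad \mathcal MG=\mathcal M,\qquad G^2=G.\tag{3.2}$$
Lemma 2.1(c) gives
$$U\ge\mathcal MU\quad\Longrightarrow\quad\sup(U-\ell)-\inf(U-\ell)\le K.\tag{3.3}$$
We also have
$$\mathcal MU(x+x')\le\mathcal MU(x)+\log\big(1+e^\Lambda|x'|/|x|\big).\tag{3.4}$$
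Indeed, put $c=e^\Lambda|x'|/|x|$ and take $A$ from Lemma 2.1(c). Then $A'=(\mathrm{Id}+cA)/(1+c)$ belongs to $\mathcal A$ and $x+x'\le(1+c)A'x$, so (3.4) follows from Lemma 2.1(b). Clearly (3.4) also holds with $\ell$ in place of $\mathcal MU$.

### 3.1. Dynamic programming

For a partition $\Pi=\{0=t_0<\dots<t_m=T\}$, put $\delta_j=t_j-t_{j-1}$ and
$$F_{t_m}=GU,\qquad F_{t_{j-1}}=GP_{\delta_j}F_{t_j},\qquad S_\Pi U=F_0,\qquad S_TU=\sup_\Pi S_\Pi U .$$
Refining $\Pi$ increases $S_\Pi U$. By (3.2), $F_t\ge\mathcal MF_t$, and hence $S_TU\ge\mathcal MS_TU$. Since $g$ is bounded, $S_T$ maps $\mathcal U$ into itself. It preserves order and commutes with constants, so
$$\|S_TU-S_TU'\|_\infty\le\|U-U'\|_\infty .\tag{3.5}$$

Let $U$ be continuous. By backward induction, $S_\Pi U(x)$ is the maximum of $\mathrm E[U(X_T)]$ over the strategies that trade only at times in $\Pi$. This holds on any discrete-time filtered space on which the $j$th log-return has the law of $Z_{\delta_j}$ and is independent of the past.

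The maximum is attained by the *$\Pi$-feedback*. This strategy trades when the second term in the definition of $G$ is strictly larger than the first, and it uses a Borel choice of a maximizing matrix. At a position where it trades, $F_t=\mathcal MF_t$ by (3.2).

Let $\theta$ be the first trading time of the $\Pi$-feedback started from $x$, with $\theta=T$ if it never trades. For every $\Pi$-valued stopping time $\tau\le\theta$ and every $\tilde x\in\mathbb X$,
$$F_0(x)=\mathrm E[F_\tau(xe^{Z_\tau})],\qquad F_0(\tilde x)\ge\mathrm E[F_\tau(\tilde xe^{Z_\tau})].\tag{3.6}$$

**Lemma 3.1.** *Let $U\in\mathcal U$ be continuous. Then $S_TU(x)$ is the supremum of $\mathrm E[U(X_T)]$ over all strategies. It is the increasing limit of $S_\Pi U(x)$ along the dyadic partitions of $[0,T]$. Moreover, $S_tS_TU=S_{t+T}U$.*

*Proof.* Take a strategy with $\mathrm EN_T<\infty$ and discard all trades after the $n$th. By (2.5) and dominated convergence, the expected utility converges to the original one as $n\to\infty$.

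Now take a strategy with at most $n$ trades in $[0,T]$ and round its trading times up to a dyadic partition. As the mesh tends to zero, the terminal position converges a.s., because $Z$ is right-continuous. The utilities are dominated by a constant plus $2(n+1)\sup_{t\le T}\|Z_t\|$, so their expectations converge. This proves the first two assertions.

By monotone convergence and $G^2=G$, the function $S_tS_TU$ is the supremum of $S_\Pi U$ over the partitions of $[0,t+T]$ that contain $t$. Every partition has a refinement of this kind. ∎

The finite-horizon value is $H_T:=S_T\ell$.

**Lemma 3.2.** *There is a constant $\rho\in[\bar\beta,\bar\beta+s^2/2]$ such that*
$$|H_T(x)-\ell(x)-\rho T|\le K\qquad\text{for all }T\ge0,\ x\in\mathbb X.\tag{3.7}$$
*The function $y\mapsto H_T(e^y)$ is convex on $\mathbb R^{d+1}$. The constant $\rho$ is a convex, nonincreasing function of $\kappa\in(0,\infty)$.*

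*Proof.* Let $h_T^+$ and $h_T^-$ be the supremum and the infimum of $H_T$ on $\Delta$. Both are locally bounded in $T$. By Lemma 3.1, $h^+$ is subadditive and $h^-$ is superadditive. By (3.3), $h_T^+-h_T^-\le K$. Hence $h_T^\pm/T$ have a common limit $\rho$, and $h_T^-\le\rho T\le h_T^+$. This gives (3.7). Buy-and-hold gives $\rho\ge\bar\beta$, and (2.5) gives the upper bound.

Fix the random times and matrices of a strategy that trades on a partition. Then $|X_T|=c\cdot x$ for a positive random vector $c$ that does not depend on $x$, and $\log(c\cdot e^y)$ is convex in $y$. Also, $\mathrm E[\ell(X_T)]$ is affine and nonincreasing in $\kappa$. The remaining assertions follow by taking expectations, suprema and limits. ∎

### 3.2. When trading is profitable

Fix $k$ with $\beta_k=\bar\beta$. Put $R^i=Z^i-Z^k$ and $I=\{i:R^i\equiv0\}$.

**Theorem 3.1.** *For given $Z$ and $(q_{ij})$ there is $\kappa^*\in[0,\infty]$ such that $\rho>\bar\beta$ if and only if $\kappa<\kappa^*$. It has the following properties.*

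(a) *$\kappa^*=\infty$ if and only if $\beta_i=\bar\beta$ for some $i\notin I$. If $\kappa^*<\infty$, then $R^*:=\sup_{t\ge0}\max_iR^i_t$ is integrable.*

(b) *$\kappa^*=0$ if and only if $\mathrm E[\exp R_1^i]\le1$ for all $i$.*

(c) *If $0<\gamma\le1$ and $\mathrm E[\exp(\gamma R^i_1)]\le1$ for all $i$, then $\kappa^*\le(1/\gamma-1)\log(d+1)$.*

*Proof.* By Lemma 3.2, $\rho$ is continuous and nonincreasing in $\kappa$, so $\kappa^*$ exists.

*Lower bounds.* Start in asset $k$ and move a fraction $p\in(0,1)$ into asset $i$. After a time $t$, move it back, and repeat. By Lemma 2.1(b), one fee per cycle suffices. Hence $\rho\ge\bar\beta+(\Gamma-\kappa)/t$, and so $\kappa^*\ge\Gamma$, where
$$\Gamma=\mathrm E\log\big(1-p+p\,q_{ki}q_{ik}\exp R^i_t\big).$$
If $i\notin I$ and $\beta_i=\bar\beta$, then $\mathrm E(R_t^i)^+\to\infty$ by the central limit theorem. With $p=1/2$ we get $\Gamma\to\infty$ as $t\to\infty$, so $\kappa^*=\infty$.

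If $\mathrm E[\exp R^i_1]>1$, choose $t$ with $q_{ki}q_{ik}\mathrm E[\exp R_t^i]>1$. As $p\downarrow0$, the ratio $\Gamma/p$ increases to $q_{ki}q_{ik}\mathrm E[\exp R^i_t]-1$ by monotone convergence. So $\kappa^*>0$.

*Upper bounds.* A strategy that trades on a partition has $N_T+1$ periods without trades. Over each period, the increment of $\ell(X)-Z^k$ has the form $\ell(he^{R_\tau})$. Here $h\in\Delta$ is known at the start of the period, $R$ is restarted at that time, and $\tau$ is a bounded stopping time. If the conditional mean of every such increment is at most $B$, then
$$\mathrm E[\ell(X_T)]-\bar\beta T\le\ell(x)+B+(B-\kappa)\mathrm EN_T,$$
and therefore $\kappa^*\le B$.

In case (c), the processes $\exp(\gamma R^i)$ are supermartingales. By Jensen's inequality and the subadditivity of $t\mapsto t^\gamma$,
$$\mathrm E[\ell(he^{R_\tau})]\le\frac1\gamma\log\mathrm E\sum_ih_i^\gamma\exp(\gamma R_\tau^i)\le\frac1\gamma\log\sum_ih_i^\gamma\le\Big(\frac1\gamma-1\Big)\log(d+1).$$
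This proves (c). Taking $\gamma=1$ completes (b).

Finally, suppose that $\beta_i<\bar\beta$ for all $i\notin I$. Kingman's inequality [13] states that the expected supremum of a random walk started at $0$, with steps of mean $-m<0$ and variance $v$, is at most $v/(2m)$. Apply it to $R^i$ sampled at the multiples of $2^{-n}$, and let $n\to\infty$. This gives $\mathrm ER^*<\infty$, and we may take $B=\mathrm ER^*$. ∎

Computing the Gaussian exponential moments gives the following.

**Corollary 3.1.** *In the Black–Scholes model, put*
$$\gamma=\min_{i\ne k}\frac{2(\beta_k-\beta_i)}{\|\sigma^i-\sigma^k\|^2}.$$
*Then $\kappa^*=\infty$ if $\gamma=0$, and $\kappa^*=0$ if $\gamma\ge1$. If $0<\gamma<1$, then $0<\kappa^*\le(1/\gamma-1)\log(d+1)$.*

## 4. The ergodic QVI

**Definition 4.1.** A continuous function $U\in\mathcal U$ and a constant $\rho'$ *solve the ergodic QVI* if $U\ge\mathcal MU$ on $\mathbb X$ and the function $u(y)=U(e^y)$ satisfies, in the sense of distributions,
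$$\mathcal Lu\le\rho'\ \text{ on }\mathbb R^{d+1},\qquad \mathcal Lu=\rho'\ \text{ on }\mathcal O:=\{y:U(e^y)>\mathcal MU(e^y)\}.\tag{4.1}$$

We shall obtain a solution as the limit of $\Phi_T:=H_T-\rho T$. The first step is compactness on the closed simplex. Case 1 of the next proof bounds the mean time to the first trade, as is done in [22] and [19]. Case 2 needs a different argument.

**Lemma 4.1.** *The family $(\Phi_T)_{T\ge0}$ is equicontinuous on $\Delta$.*

*Proof.* Let $x\in\Delta$, $0<\varepsilon\le1/(d+1)$ and $x'=x+\varepsilon\mathbf 1$, so that $1\le|x'|\le2$. By monotonicity, it suffices to show that $H_T(x')-H_T(x)\to0$ as $\varepsilon\to0$, uniformly in $x$ and $T$.

Let $L>0$. Choose a partition $\Pi$ with $F_0(x')\ge H_T(x')-\varepsilon$, containing $L$ if $L<T$. Let $\theta$ be the first trading time of the $\Pi$-feedback started from $x'$. Since $F_t\le H_{T-t}$, relations (3.6) and (3.7) give
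$$\mathrm E[\ell(x'e^{Z_\theta})-\rho\theta]\ge-2K-1.\tag{4.2}$$
Put
$$\psi_t=\log\big(1+e^\Lambda\varepsilon\,|e^{Z_t}|/|xe^{Z_t}|\big).$$
By (3.3), the difference $F_t(x'e^{Z_t})-F_t(xe^{Z_t})$ is at most $K+\psi_t$ for every $t\in\Pi$.

At $t=\theta$ this difference is at most $\psi_\theta$. Indeed, either $F_\theta=\ell$, or $F_\theta=\mathcal MF_\theta$ at the first position while $F_\theta\ge\mathcal MF_\theta$ at the second. In both cases (3.4) applies.

Taking $\tau=\theta$ and $\tau=\theta\wedge L$ in (3.6), we obtain
$$H_T(x')-H_T(x)\le\varepsilon+\mathrm E\psi_\theta,\tag{4.3}$$
$$H_T(x')-H_T(x)\le\varepsilon+\mathrm E\sup_{t\le L}\psi_t+K\,\mathrm P(\theta>L).\tag{4.4}$$
We have $|e^{Z_t}|/|xe^{Z_t}|\le(d+1)e^{2\|Z_t\|}$. So, for fixed $L$, dominated convergence shows that the middle term of (4.4) tends to zero with $\varepsilon$, uniformly in $x$.

*Case 1: $\rho>\bar\beta$.* We have $\ell(x'e^{Z_\theta})\le\log2+\bar\beta\theta+\|Z_\theta-\beta\theta\|$. By (4.2) and Wald's second identity,
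$$(\rho-\bar\beta)\mathrm E\theta\le2K+1+\log2+s\sqrt{\mathrm E\theta}.$$
Thus $\mathrm P(\theta>L)\le C/L$, where $C$ does not depend on $x,T,\varepsilon,L$. Let $\varepsilon\to0$ and then $L\to\infty$ in (4.4).

*Case 2: $\rho=\bar\beta$.* By Theorem 3.1(a), $\mathrm ER^*<\infty$ and $\beta_i<\bar\beta$ for $i\notin I$. Fix $\eta\in(0,1/4)$. By the law of large numbers we can choose $L$ so that the event
$$E_L=\{R^i_t\le\log\eta\ \text{ for all }t\ge L,\ i\notin I\}$$
has probability at least $1-\eta$. Let $(d+1)\varepsilon\le\eta$.

If $\sum_{i\in I}x_i\ge\eta$, then $|e^{Z_t}|/|xe^{Z_t}|\le(d+1)e^{R^*}/\eta$ for all $t$. The right-hand side of (4.3) then tends to zero with $\varepsilon$, uniformly in such $x$ and in $T$.

If $\sum_{i\in I}x_i<\eta$, put $\xi=\ell(x'e^{R_\theta})$. Since $\mathrm EZ^k_\theta=\rho\,\mathrm E\theta$, (4.2) gives $\mathrm E\xi\ge-2K-1$. We always have $\xi\le\log2+R^*$, and on $E_L\cap\{\theta>L\}$ we have $\xi\le\log(4\eta)$. Therefore
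$$\mathrm P(\theta>L)\le\eta+\frac{2K+1+\log2+\mathrm ER^*}{|\log(4\eta)|}.$$
Insert this in (4.4), let $\varepsilon\to0$, and then let $\eta\to0$. ∎

### 4.1. Perturbation of the time scale and convergence

**Lemma 4.2.** *For every $x\in\mathbb X$ and $t>0$,*
$$\liminf_{T\to\infty}\big(H_{T+t}(x)+H_{T-t}(x)-2H_T(x)\big)\ge0 .$$

*Proof.* Fix $\eta\in(0,1]$ and use the Lévy–Itô decomposition
$$Z_u=bu+B_u+Y_u+Q_u .$$
Here $b$ is a vector depending on $\eta$, and $B$ is the Brownian part. The martingale $Y$ is the compensated sum of the jumps of norm at most $\eta$. The process $Q$ is compound Poisson, with some rate $\alpha<\infty$. Put $v_\eta=\int_{\|z\|\le\eta}\|z\|^2\nu(dz)$.

Let $T>1+2t$ and $\varepsilon=t/T$. In this proof, $C$ denotes constants that depend on neither $T$ nor $\eta$.

*Step 1: a nearly optimal strategy.* Choose a partition $\Pi$ of $[0,T]$ with $S_\Pi\ell(x)\ge H_T(x)-1/T$. Take independent copies $(B^j,Y^j,Q^j)$, $1\le j\le m$, of $(B,Y,Q)$. We work in the discrete filtration generated by these triples. Run the $\Pi$-feedback on the log-returns
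$$\zeta_j=b\delta_j+B^j_{\delta_j}+Y^j_{\delta_j}+Q^j_{\delta_j}.$$
Let $M_j$ be the matrix applied at time $t_j$, including the factor $e^{-\kappa}$, with $M_j=\mathrm{Id}$ if there is no trade. It is a function of $\zeta_1,\dots,\zeta_j$. Since $G\ell=\ell>\mathcal M\ell$, there is no trade at $T$.

With these random matrices held fixed, define
$$\Psi(z_1,\dots,z_m)=\ell\big(\operatorname{diag}(e^{z_m})M_{m-1}\cdots M_1\operatorname{diag}(e^{z_1})M_0x\big).$$
Then $\mathrm E\Psi(\zeta)=S_\Pi\ell(x)$. Optimality of the feedback gives the telescoping sum
$$\Psi(\zeta)-S_\Pi\ell(x)=\sum_j\big(F_{t_j}(X_{t_{j-1}}e^{\zeta_j})-P_{\delta_j}F_{t_j}(X_{t_{j-1}})\big),$$
whose terms are martingale differences. We apply (3.1) to these terms, and we compare (2.5) with (3.7) to bound the number $N$ of trades. This yields
$$\operatorname{Var}\Psi(\zeta)\le s^2T,\qquad \mathrm EN\le CT.\tag{4.5}$$

*Step 2: first-order terms.* The function $\Psi$ is the logarithm of a nonnegative combination of exponentials of linear forms. It is therefore smooth and convex. Its gradient $\pi_j$ with respect to $z_j$, evaluated at $\zeta$, belongs to $\Delta$. If there is no trade at $t_j$, then $\Psi$ depends on $z_j$ and $z_{j+1}$ only through their sum, so $\pi_j=\pi_{j+1}$. Put
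$$\Gamma_b=\sum_j\pi_j\cdot b\,\delta_j,\qquad\Gamma_B=\sum_j\pi_j\cdot B^j_{\delta_j},\qquad\Gamma_Y=\sum_j\pi_j\cdot Y^j_{\delta_j}.$$
Clearly $|\Gamma_b|\le\|b\|T$.

The $\pi_j$ are not adapted, so we estimate the other two sums pathwise. Sample the martingale $\sum_{i\le j}Y^i_{\delta_i}$ at the trading times and at $T$. Let $\Sigma_Y^2$ be the sum of the squared norms of the increments of the sampled martingale. Since $\pi_j$ is constant between trades,
$$|\Gamma_Y|\le(N+1)^{1/2}\Sigma_Y .$$
Burkholder's inequality [4] bounds the $L^4$ norm of the square function of a martingale by a constant times the $L^4$ norm of its terminal value. Hence
$$\mathrm E\Sigma_Y^4\le C\,\mathrm E\|Y_T\|^4\le C(3v_\eta^2T^2+v_\eta T).$$
The same argument applies to $B$. By Hölder's inequality and (4.5),
$$\|\Gamma_B\|_{L^{4/3}}\le CT,\qquad\limsup_{T\to\infty}\frac1T\|\Gamma_Y\|_{L^{4/3}}\le C\sqrt{v_\eta}.\tag{4.6}$$

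*Step 3: the faster and the slower market.* Let $n_Q$ be the total number of jumps of the processes $Q^j$ on the intervals $[0,\delta_j]$. It is Poisson with mean $\alpha T$. Define
$$\zeta^\pm_j=(1\pm\varepsilon)b\delta_j+\sqrt{1\pm\varepsilon}\,B^j_{\delta_j}+Y^j_{(1\pm\varepsilon)\delta_j}+Q^j_{\delta_j},\qquad D^\pm=(1\pm\varepsilon)^{n_Q}e^{\mp\varepsilon\alpha T}.$$
Under the measure $D^\pm d\mathrm P$, the triples remain independent and $\zeta_j^\pm$ has the law of $Z_{(1\pm\varepsilon)\delta_j}$. The matrices $M_j$ are adapted, so they form a strategy for the partition $(1\pm\varepsilon)\Pi$ of $[0,T\pm t]$. Together with the convexity of $\Psi$, this gives
$$H_{T\pm t}(x)\ge\mathrm E[D^\pm\Psi(\zeta^\pm)]\ge\mathrm E\Big[D^\pm\Big(\Psi(\zeta)+\sum_j\pi_j\cdot(\zeta_j^\pm-\zeta_j)\Big)\Big].$$

Let $\mathcal G$ be generated by $n_Q$ and all the variables $B^j_{\delta_j},Y^j_{\delta_j},Q^j_{\delta_j}$. Then $D^\pm$, $\Psi(\zeta)$ and the $\pi_j$ are $\mathcal G$-measurable. The increments of $Y^j$ are centered, independent and stationary, hence also exchangeable. Therefore
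$$\mathrm E[Y^j_{(1+\varepsilon)\delta_j}\mid\mathcal G]=Y^j_{\delta_j},\qquad\mathrm E[Y^j_{(1-\varepsilon)\delta_j}\mid\mathcal G]=(1-\varepsilon)Y^j_{\delta_j}.$$
Put $c_\pm=\sqrt{1\pm\varepsilon}-1$. Adding the inequalities for the two signs, we get
$$\begin{aligned}H_{T+t}(x)+H_{T-t}(x)-2H_T(x)\ge{}&-\frac2T+\mathrm E[(D^++D^--2)\Psi(\zeta)]+\varepsilon\,\mathrm E[(D^+-D^-)\Gamma_b]\\&+\mathrm E[(c_+D^++c_-D^-)\Gamma_B]-\varepsilon\,\mathrm E[D^-\Gamma_Y].\end{aligned}\tag{4.7}$$

*Step 4: the limit.* Let $T\to\infty$ with $\eta$ fixed. Then $\varepsilon^2\alpha T=\alpha t^2/T\to0$. The Poisson generating function shows that every integer moment of $D^\pm$ tends to $1$, so $D^\pm\to1$ in $L^4$. It also gives
$$\mathrm E(D^++D^--2)=0,\qquad\mathrm E(D^++D^--2)^2=4\cosh(\varepsilon^2\alpha T)-4=O(T^{-2}).$$
We now treat the four terms of (4.7) that contain an expectation.

- The first is a covariance, and it is $O(T^{-1/2})$ by (4.5).
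- The second is at most $t\|b\|\,\mathrm E|D^+-D^-|$ in absolute value, so it tends to zero.
- Since $|c_\pm|\le\varepsilon$ and $c_++c_-=O(\varepsilon^2)$, we have $\|c_+D^++c_-D^-\|_{L^4}=o(1/T)$. So the third tends to zero by (4.6).
- By (4.6), the lower limit of the fourth is at least $-Ct\sqrt{v_\eta}$.

The left-hand side of (4.7) does not depend on $\eta$, and $v_\eta\to0$ as $\eta\to0$. ∎

**Theorem 4.1.** *Under Assumption 2.1, for all exchange rates satisfying (2.3) and all $c_0\in(0,1)$, there is a continuous $U\in\mathcal U$ such that*
$$\lim_{T\to\infty}\ \sup_{x\in\mathbb X}|H_T(x)-\rho T-U(x)|=0 .$$
*Moreover, $S_tU=U+\rho t$ for all $t\ge0$, $U\ge\mathcal MU$, and $y\mapsto U(e^y)$ is convex.*

*Proof.* We first show that, for fixed $x$ and $t>0$,
$$\Phi_{T+t}(x)-\Phi_T(x)\to0\qquad(T\to\infty).\tag{4.8}$$
By (3.7), every sequence $T_n\to\infty$ has a subsequence along which $\Phi_{T_n+jt}(x)$ converges to a limit $\varphi_j$ for each $j\in\mathbb Z$. The sequence $(\varphi_j)$ is bounded, and it is convex by Lemma 4.2. A bounded convex sequence on $\mathbb Z$ is constant, which proves (4.8).

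By (3.7), Lemma 4.1 and the Arzelà–Ascoli theorem, there are $T_n\to\infty$ such that $\Phi_{T_n}$ converges uniformly to a continuous $U\in\mathcal U$. We have $S_t\Phi_{T_n}=\Phi_{T_n+t}+\rho t$. Passing to the limit with (3.5) and (4.8), we obtain $S_tU=U+\rho t$. Hence, for $T\ge T_n$,
$$\|\Phi_T-U\|_\infty=\|S_{T-T_n}\Phi_{T_n}-S_{T-T_n}U\|_\infty\le\|\Phi_{T_n}-U\|_\infty .$$
So the whole family converges. The last two properties are inherited from $H_T$. ∎

### 4.2. Existence and regularity of the solution

From now on $U$ is the limit in Theorem 4.1, and $\mathcal S=\{x:U(x)=\mathcal MU(x)\}$. The next lemma follows a standard argument from optimal stopping.

**Lemma 4.3.** *Let $x\in\mathbb X$ and $\hat\tau=\inf\{t\ge0:xe^{Z_t}\in\mathcal S\}\le\infty$. Then $\xi_t=U(xe^{Z_t})-\rho t$ is a supermartingale, and $\xi_{t\wedge\hat\tau}$ is a martingale.*

*Proof.* The first assertion holds because $P_tU\le S_tU=U+\rho t$. The process $\xi$ is càdlàg, and $\sup_{t\le T}|\xi_t|$ is integrable.

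Fix $T,\eta,\delta>0$. Let $\tau_\eta$ be the minimum of $T$ and the first time at which $(U-\mathcal MU)(xe^{Z_t})\le\eta$. Choose a partition of $[0,T]$ with $S_\Pi U(x)\ge U(x)+\rho T-\delta$. Since $F_t\le U+\rho(T-t)$, and since $F_\theta=\mathcal MF_\theta$ at a trade, (3.6) gives
$$U(x)-\delta\le\mathrm E\big[\xi_\theta-(U-\mathcal MU)(xe^{Z_\theta})1_{\{\theta<T\}}\big].$$
By optional sampling, $\mathrm E\xi_\theta\le\mathrm E\xi_{\theta\wedge\tau_\eta}\le U(x)$. It follows that
$$\mathrm P(\theta<\tau_\eta)\le\delta/\eta,\qquad\mathrm E\xi_{\theta\wedge\tau_\eta}\ge U(x)-\delta .$$
Letting $\delta\to0$, we get $\mathrm E\xi_{\tau_\eta}\ge U(x)$.

As $\eta\downarrow0$, the times $\tau_\eta$ increase to some $\tau_0\le\hat\tau\wedge T$. Lévy processes are quasi-left-continuous, so $Z_{\tau_\eta}\to Z_{\tau_0}$ a.s. On $\{\tau_0<T\}$ the position $xe^{Z_{\tau_0}}$ therefore lies in $\mathcal S$. Thus $\tau_0=\hat\tau\wedge T$ and $\mathrm E\xi_{\hat\tau\wedge T}\ge U(x)$. A supermartingale with constant mean is a martingale. ∎

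**Theorem 4.2.** *Under the assumptions of Theorem 4.1, the following hold.*

(a) *The pair $(U,\rho)$ solves the ergodic QVI.*

(b) *Let $\tilde a$ be the covariance matrix of the Gaussian part of $(Z^i-Z^0)_{i=1}^d$, and suppose that $\tilde a\ge a_0\,\mathrm{Id}$ with $a_0>0$. Then $w(y)=U(1,e^{y_1},\dots,e^{y_d})$ has a Lipschitz gradient on $\mathbb R^d$, and*
$$0\le\nabla^2w\le\frac{2(\bar\beta-\underline\beta)+s^2}{a_0}\,\mathrm{Id}\qquad\text{a.e.}$$

(c) *Consider the Black–Scholes model with the costs of Section 2.2. Put $v(y)=w(y)-\log(1+\sum_ie^{y_i})$ and $l=\rho-r$. Then $v\in W^{2,\infty}(\mathbb R^d)$ and*
$$\max\{Lv+\bar f-l,\ \mathcal Mv-v\}=0\qquad\text{a.e. on }\mathbb R^d.\tag{4.9}$$
*Here $L$ is the generator of $(Z^i-Z^0)_{i=1}^d$, $\bar f=L\log(1+\sum_ie^{y_i})$ is the running reward of [22], and $\mathcal Mv$ is the intervention operator of [22].*

*Proof.* (a) Let $u(y)=U(e^y)$. Let $u_\eta$ be its convolution with a smooth probability density supported in the ball of radius $\eta$. Since $u$ is Lipschitz, all derivatives of $u_\eta$ of positive order are bounded. By Lemma 4.3,
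$$\mathrm E[u_\eta(y+Z_t)]\le u_\eta(y)+\rho t .$$
Letting $t\to0$ in Dynkin's formula gives $\mathcal Lu_\eta\le\rho$.

Suppose that the ball of radius $3\eta$ about $y$ lies in $\mathcal O$, and let $\tau$ be the first time at which $\|Z_t\|\ge\eta$. The martingale part of Lemma 4.3 applies up to time $\tau$ for all starting points $e^{y-z}$ with $\|z\|\le\eta$. Averaging over $z$, we get
$$\mathrm E[u_\eta(y+Z_{\tau\wedge t})]=u_\eta(y)+\rho\,\mathrm E[\tau\wedge t].$$
Hence $\mathcal Lu_\eta(y)=\rho$. Letting $\eta\to0$ gives (4.1).

(b) The function $u_\eta$ is convex and nondecreasing, and $u_\eta(y+c\mathbf1)=u_\eta(y)+c$. So its gradient lies in $\Delta$, and the integral term in (2.1) is nonnegative. For $w_\eta=u_\eta(0,\cdot)$ we obtain
$$\tfrac12\operatorname{tr}(\tilde a\nabla^2w_\eta)=\tfrac12\operatorname{tr}(a\nabla^2u_\eta)\le\rho-\underline\beta\le\bar\beta-\underline\beta+\tfrac12s^2 .$$
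Since $\nabla^2w_\eta\ge0$, the asserted bound holds for $w_\eta$. It passes to the limit as $\eta\to0$.

(c) The function $v$ is bounded by (3.3), and it lies in $W^{2,\infty}$ by (b). We have $\mathcal Lu-\rho=Lv+\bar f-l$.

By Section 2.2, the supremum defining $\mathcal MU$ may be restricted to net trades. By [22, Theorem 2.1], net trades are parametrized by their target proportions, with a continuous cost. Since $U$ is continuous on $\Delta$, interior targets give the same supremum. Hence $\mathcal Mv-v=\mathcal MU-U$ at $x=(1,e^y)$, and (4.9) follows from (a). ∎

Multiplication by weighted test functions and integration by parts turn (4.9) into the weak form of the QVI used in [22]. That inequality is therefore solvable without (H1) and (H2).

The following example shows that uniqueness cannot be added to Theorem 4.2(a), even when (H2) holds.

**Example 4.1.** Take four assets, grouped into the pairs $\{0,1\}$ and $\{2,3\}$. Each pair has its own independent Poisson clock of rate $1$. When the clock rings, a fair coin selects one member of the pair. Its price is multiplied by $3/2$, and the price of the other member by $1/2$. Thus $\bar\beta=\frac12\log\frac34$. Let $\kappa\le1/2400$, and consider any exchange rates that equal $1$ within each pair.

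Put $d_1=(x_0-x_1)/|x|$ and $d_2=(x_2-x_3)/|x|$. Then
$$g(x)=\tfrac12\log(1-d_1^2/4)+\tfrac12\log(1-d_2^2/4)\le-(d_1^2+d_2^2)/8 .$$
Let $\mathcal B=\{|d_1|\le\frac1{10},\,|d_2|\le\frac1{10}\}$ and $F=\ell+\kappa1_{\mathcal B}$.

At any position, one of the pairs holds at least half of the wealth. If the position is in $\mathcal B$ and that pair's clock rings, its $|d_i|$ becomes at least $(\frac14-\frac1{10})/\frac{21}{20}>\frac1{10}$. So on $\mathcal B$ the generator applied to $F$ is at most $-\kappa$. Off $\mathcal B$ it is at most $-\frac1{800}+2\kappa\le-\kappa$. Also $\mathcal MF\le\ell\le F$. Hence $H_T\le F-\kappa T$.

Start from $x^{(1)}=(\frac12,\frac12,0,0)$ or from $x^{(2)}=(0,0,\frac12,\frac12)$, and rebalance after every jump of the pair held. The expected utility is $-\kappa T$. Thus $\rho=-\kappa>\bar\beta$, and both $U(x^{(1)})$ and $U(x^{(2)})$ lie in $[0,\kappa]$.

Now let $q_{ij}=1/2$ between different pairs, and put $c=(2,2,1,1)$. The rates $\tilde q_{ij}=c_iq_{ij}/c_j$ also satisfy (2.3) and equal $1$ within each pair. Let $\tilde U$ be the limit in Theorem 4.1 for $\tilde q$. The two sets of trade matrices are conjugate under $\operatorname{diag}(c)$, and $\mathcal L$ is translation invariant. So $U'(x)=\tilde U(cx)$ solves the QVI for the rates $q$, with the same constant $-\kappa$. However,
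$$U'(x^{(1)})-U'(x^{(2)})\ge\log2-\kappa>\kappa\ge U(x^{(1)})-U(x^{(2)}).$$
Hence $U'-U$ is not constant.

## 5. Construction of an optimal strategy

Since $U$ is continuous and $\mathcal A$ is compact, there is a Borel map $\hat A:\Delta\to\mathcal A$ such that $\hat A(x/|x|)$ attains the supremum in $\mathcal MU(x)$. For the costs of Section 2.2, it can be chosen to give net trades.

The *stationary strategy* trades as soon as the position $x$ belongs to $\mathcal S$, and it then applies $\hat A(x/|x|)$. We denote its trading times by $\hat\tau_n$ and its position by $\hat X$.

**Lemma 5.1.** *For every strategy, the process $\xi_t=U(X_t)-U(x)-\rho t$ satisfies*
$$\mathrm E\sup_{t\le T}(\xi_t^+)^2\le4s^2T .$$

*Proof.* Suppose first that the strategy trades only on a partition of $[0,T]$. Trades do not increase $U$, and $P_tU\le U+\rho t$. Hence
$$\xi_{t_n}\le\sum_{j\le n}\Big(U\big(X_{t_{j-1}}e^{Z_{t_j}-Z_{t_{j-1}}}\big)-P_{\delta_j}U(X_{t_{j-1}})\Big).$$
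The right-hand side is a martingale. By (3.1) and Doob's inequality, $\mathrm E\max_n(\xi^+_{t_n})^2\le4s^2T$.

For a general strategy, round the trading times up to the dyadic partitions of $[0,T]$. The positions converge a.s. at every dyadic time. Fatou's lemma and right-continuity give the result. ∎

**Theorem 5.1.** *Under the assumptions of Theorem 4.1, the following hold for every initial position $x\in\mathbb X$.*

(a) *The times $\hat\tau_n$ increase strictly as long as they are finite, and the expected number of trades in any bounded interval is finite. The stationary strategy has $J=\rho$, and every strategy has $J\le\rho$.*

(b) *For every $T\ge0$, $\ \mathrm E[\ell(\hat X_T)]\ge H_T(x)-K$.*

(c) *For each $\varepsilon>0$ there are $L>0$ and a partition $\Pi$ of $[0,L]$, independent of $x$, with the following property. For every $T\ge L$, using the stationary strategy until $T-L$ and the $\Pi$-feedback for $\ell$ afterwards gives expected utility at least $H_T(x)-\varepsilon$.*

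(d) *We have $\ell(\hat X_T)/T\to\rho$ a.s., and every strategy satisfies $\limsup_{T\to\infty}\ell(X_T)/T\le\rho$ a.s.*

*Proof.* (a) Suppose that the stationary strategy trades from $x'\in\mathcal S$ to $x''$. Then $U(x'')=\mathcal MU(x')=U(x')$. By (3.2),
$$\mathcal MU(x'')\le\mathcal M^2U(x')\le U(x'')-\kappa .$$
So $x''$ lies outside the closed set $\mathcal S$, and the next trading time is strictly later.

Trades leave $U$ unchanged. By Lemma 4.3 and the strong Markov property, $U(\hat X_t)-\rho t$ stopped at $\hat\tau_n$ is therefore a martingale for each $n$. Apply (2.5) at time $\hat\tau_n\wedge T$ and use (3.3) and $\rho\ge\bar\beta$. This gives
$$\kappa\,\mathrm E[N_T\wedge n]\le K+s^2T/2 .$$
Thus $\mathrm EN_T<\infty$ and $\hat\tau_n\to\infty$ a.s.

By (2.5), $\sup_{t\le T}|U(\hat X_t)|$ is integrable. So $U(\hat X_t)-\rho t$ is a martingale, and
$$\mathrm E[U(\hat X_T)]=U(x)+\rho T.\tag{5.1}$$
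Since $U-\ell$ is bounded, the stationary strategy has $J=\rho$. By (3.7), no strategy does better.

(b) Let $u_-$ and $u_+$ be the infimum and the supremum of $U-\ell$. Then
$$H_T\le S_T(U-u_-)=U+\rho T-u_- .$$
By (5.1), $\mathrm E[\ell(\hat X_T)]\ge U(x)+\rho T-u_+$. Finally, $u_+-u_-\le K$ by (3.3).

(c) By Theorem 4.1, choose $L$ such that $\|\Phi_T-U\|_\infty\le\varepsilon/3$ for all $T\ge L$. By Lemma 3.1, Lemma 4.1 and Dini's theorem, there is a partition $\Pi$ of $[0,L]$ with $S_\Pi\ell\ge H_L-\varepsilon/3$. By (5.1), the expected utility of the combined strategy is
$$\mathrm E[S_\Pi\ell(\hat X_{T-L})]\ge U(x)+\rho T-\tfrac23\varepsilon\ge H_T(x)-\varepsilon .$$

(d) For any strategy, Lemma 5.1 gives
$$\mathrm P\Big(\sup_{t\le T}\xi_t>T^{3/4}\Big)\le4s^2T^{-1/2}.$$
The Borel–Cantelli lemma along $T=2^n$ yields $\limsup_{t\to\infty}\xi_t/t\le0$ a.s.

For the stationary strategy, $\xi$ is a martingale with mean zero. So $\mathrm E|\xi_T|=2\mathrm E\xi_T^+\le4s\sqrt T$, and Doob's inequality gives
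$$\mathrm P\Big(\sup_{t\le T}|\xi_t|>T^{3/4}\Big)\le4sT^{-1/4}.$$
By the same Borel–Cantelli argument, $\xi_t/t\to0$ a.s. Since $U-\ell$ is bounded, both assertions follow. ∎
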